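# Changing the Minibatch Size after Training: Sharp Limits for Stochastic Deep Unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic unfolded networks such as SGD-Net have been observed to stay accurate when trained with minibatches of $B$ views and run with $B'>B$. We determine how far this can be guaranteed. In our main setting the noise is Gaussian, each view has orthonormal columns, and no view is reused. The network sees the data only through minibatch gradients and is globally optimal at size $B$. Let $\mathcal R$ be its error and $\nu$ the error of plain averaging, both at size $B$. For every image distribution with finite second moment, we bound the error at size $B'$ by $2\mathcal R+2\sqrt{(1-B/B')\mathcal R\nu}$. An example attains this bound up to a constant unless $\mathcal R/\nu$ is polynomially small in the number of pixels $n$. For $B'\ge2B$, the extra measurements multiply the error in the worst case by $\Theta((n/\log n)^{1/3})$ if exponentially small errors are excluded, and by $\Theta(n/\log n)$ otherwise. We also prove a sharp square-root bound for arbitrarily trained networks with firmly nonexpansive priors, in terms of the variance of their iterates.

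## 1 Introduction

Deep unfolding turns a fixed number of iterations of a reconstruction algorithm into a trainable network [2]. SGD-Net [1] reduces the cost of such a network by letting each data-consistency layer average the gradients of only $B$ views. Its training theorem gives approximate stationarity of the full-batch loss, up to a term of order $1/B$.

Because the layers compute averages, the same weights can be run with any minibatch size. An experiment in [1, Fig. 7(b)] finds that networks trained with small minibatches tolerate this change well, while the network trained on the full batch does not. This suggests a strengthening of the theory: a network that is accurate at size $B$ should be nearly as accurate at every larger size. One could then train and validate cheaply, and use more measurements at deployment. The stationarity theorem does not address this question.

We show that the strengthening is false even for a perfectly trained network, and we find what replaces it. For optimal networks in the setting of the abstract, the test error is at most a constant times the geometric mean of the training error and the error of plain averaging (Theorem 1). Theorem 2 gives matching examples and shows that the ratio of test to training error levels off at order $(n/\log n)^{1/3}$, rising further only at exponentially small errors.

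Theorem 3 requires no optimality. It covers arbitrary linear views and sampling with replacement, for proximal networks with firmly nonexpansive priors and a stable step size. Theorem 4 shows that this bound is sharp. It also gives a trained network with exactly the SGD-Net update whose error, at a fixed ratio $B'/B$, grows by a factor proportional to its depth.

## 2 Background

### 2.1 Stochastic deep unfolding

An image $x\in\mathbb R^n$ is observed through noisy views $y_i\approx A_ix$. Write $g_i(u)=\frac12\|y_i-A_iu\|^2$, let $g$ be the average of all the $g_i$, and let $\widehat\nabla g$ be the average of $\nabla g_i$ over a minibatch. SGD-Net starts at $\sum_iA_i^{\mathsf T}y_i$ and takes $Q$ steps

$$x^{q+1}=x^q-\gamma\big(\widehat\nabla g(x^q)+\tau(x^q-R_\theta(x^q))\big),\tag{1}$$

where $R_\theta$ is a learned prior. Its proximal counterpart, which unfolds online plug-and-play [4], is

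$$x^{q+1}=S_q\big(x^q-\gamma\widehat\nabla g(x^q)\big).\tag{2}$$

Tang, Mukherjee and Schönlieb [3] give upper and lower error bounds for stochastic unrolled networks whose priors approximate projections. Guan and Davenport [5] study noise injected into the iterations during training. Zhang, Huo, Chen and Xie [6] show that the bias of a nonsmooth stochastic iteration can have the same order as its fluctuations. To our knowledge, the sharp relation between the errors at two minibatch sizes has not been determined.

### 2.2 Estimators used at the wrong noise level

Enlarging the minibatch gives the prior less noise than it was trained for. Gnanasambandam and Chan [7] study how to train one denoiser for several noise levels. Verdú's formula for mismatched estimation [8] concerns a wrong prior at the correct noise level.

The closest guarantees are the oracle inequalities for exponential weights [9, 10] and fractional posteriors [11]. In the notation of Section 3, for orthonormal views and $B'\ge2B$, averaging the inequality of [10] over the image gives

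$$\mathcal R(B')\le2\mathcal R(B)+2t\,\mathcal I,$$

where $\mathcal I$ is the mutual information between the image and the views used at size $B$. Well-separated images make $\mathcal I$ arbitrarily large while $\mathcal R(B)$ is arbitrarily small. Our bound has no such term and vanishes with $\mathcal R(B)$.

We borrow the Gibbs variational argument from this literature. Our main example uses Shannon's random spherical codes [13], whose abrupt denoising transition is described in [14]. The example for (2) is inspired by Chatterjee's example of noise displacing a convex projection [15].

## 3 Problem Formulation

### 3.1 Training and testing minibatches

Fix $B<B'$ and put

$$a=\sqrt{B/B'},\qquad\beta=1-B/B'.$$

For a fixed network, $\mathcal R(B)$ and $\mathcal R(B')$ denote $\mathbb E\|\widehat x-x\|^2$ at the two sizes. We call them the training and test errors. Both are population errors, so overfitting plays no role. As in [1], the network is not told the minibatch size.

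### 3.2 Optimally trained networks

Let $x\sim\pi$, let the noise have variance $s^2$, and set $t=s^2/(QB)$. Let $\widehat g$ be the average of $g_i$ over all the views used in a run. The *Bayes reconstruction trained at $B$* is the mean of

$$\rho(du)\propto\exp(-\widehat g(u)/t)\,\pi(du).\tag{3}$$

With Gaussian noise and $QB$ distinct views, this is the posterior mean. At test time $\widehat g$ averages $QB'$ views while $t$ stays fixed.

By a *$Q$-step network* we mean any deterministic measurable procedure whose only access to the data is through $Q$ minibatch gradients at adaptively chosen points. This includes (1) and (2) with a data-independent initial point. It excludes initialization by the full backprojection, with which an unrestricted prior could ignore the minibatches. A network is *optimal* if it minimizes $\mathcal R(B)$ in this class.

## 4 Theoretical Analysis

Our first two results use the following model.

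**Assumption 1.** The image has a finite second moment. The matrices $A_i$ are i.i.d. and bounded, and $y_i=A_ix+se_i$ with $s>0$ and standard Gaussian $e_i$. The image, matrices and noises are independent. Every minibatch consists of fresh views.

Fresh views model the regime in which far more views are available than one run consumes.

**Assumption 2.** $A_i^{\mathsf T}A_i=\mathrm{Id}$ for every $i$.

Repeated exposures and unitary coded views are examples. Under both assumptions the $q$th gradient is $x^q-b^q$, where at size $B$ the vectors $b^q$ are, given $x$, independent with law $N(x,(s^2/B)\mathrm{Id})$. The mean of (3) is then computed by (2) with step sizes $1/(q+1)$, identity priors in the first $Q-1$ steps, and the posterior-mean denoiser in the last.

Every optimal network agrees with this one almost everywhere as a function of $(b^q)_q$. The test law of $(b^q)_q$ is absolutely continuous with respect to the training law. Hence *all optimal networks have the same test error*, namely that of (3).

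**Theorem 1.** *Under Assumptions 1 and 2, every optimal network satisfies*

$$\mathcal R(B')\le2\mathcal R(B)+2\sqrt{\beta\,nt\,\mathcal R(B)}.\tag{4}$$

*Under Assumption 1 alone, (4) holds for the reconstruction (3), with errors measured as follows. The training error uses the quadratic form of $H=\mathbb E[A_i^{\mathsf T}A_i]$. The test error uses that of $\widehat H$, the average of $A_i^{\mathsf T}A_i$ over the $QB'$ test views.*

The proof is in Appendix A. For general views, (3) is an idealization, and we do not claim that $Q$ gradients suffice to compute it.

Under Assumption 2, plain averaging has error $\nu=nt\ge\mathcal R(B)$, so (4) gives $\mathcal R(B')\le4\sqrt{\nu\mathcal R(B)}$. In decibels relative to $\nu$, the network keeps at least half of its gain, less about 6 dB.

To describe the worst case, define for $0<M\le n$

$$\Gamma(M)=\sup\Big\{\frac{\mathcal R(B')}{tM}:\ \pi\text{ is such that optimal networks have }\mathcal R(B)\le tM\Big\}.$$

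By scaling, $\Gamma$ depends only on $n$, $\beta$ and $M$. Let $M_*=(n\log^2n)^{1/3}$. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide absolute constants.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n$ exceed an absolute constant.*

*(a) If $M_*/\beta\le M\le n$, then $\Gamma(M)\asymp1+\sqrt{\beta n/M}$.*

*(b) If $B'\ge2B$ and $e^{-M_*}\le M\le2M_*$, then $\Gamma(M)\asymp(n/\log n)^{1/3}$.*

*(c) If $B'\ge2B$, then $\sup_M\Gamma(M)\asymp n/\log n$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Part (a) shows that (4) is sharp in all its parameters over the stated range. In particular, enlarging the minibatch by any fixed percentage can multiply the error by a factor that grows without bound in $n$.

Two elementary cases give context.

* **Independent pixels.** Here $\mathcal R(B')\le2\mathcal R(B)$. A scalar posterior mean is nondecreasing, so its value at $x+az$ lies between its values at $x-z$ and $x+z$.
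* **Smaller test minibatches.** For $B'<B$ the ratio is unbounded already when $n=1$. Take $t=1$ and $x=\pm h$ with equal probabilities. For standard normal $Z$, we have $\mathcal R(B)\le4h^2\mathbb P(Z>h)$ and $\mathcal R(B')\ge h^2\mathbb P(aZ>h)$, where now $a>1$.

We next replace Assumptions 1 and 2, and optimality, by a condition on the architecture.

**Assumption 3.** The network has the form (2), and its initial point is any function of $y$. Indices are drawn uniformly with replacement from $I$ views, and $0<\gamma\le2/\max_i\|A_i\|^2$. Each $S_q$ is firmly nonexpansive:

$$\|S_qu-S_qu'\|^2\le\langle S_qu-S_qu',u-u'\rangle.$$

The iterates $x_B^q$ of the run at size $B$ satisfy $\frac1I\sum_i\mathbb E\|\nabla g_i(x_B^q)-\nabla g(x_B^q)\|^2\le\sigma^2$.

Proximal maps of convex regularizers are firmly nonexpansive. The variance bound is required only along the training run.

**Theorem 3.** *Under Assumption 3, let $v_q=\mathbb E\|x_B^q-\mathbb E[x_B^q\mid y]\|^2$. Then*

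$$\Big(\sqrt{\mathcal R(B')}-\sqrt{\mathcal R(B)}\Big)^2\le\frac{2\beta\gamma\sigma}{\sqrt B}\sum_{q=1}^Q\sqrt{v_q}.\tag{5}$$

The proof is in Appendix D. The variance $v_q$ is at most the training error of the $q$th iterate. It can be estimated without ground truth by rerunning the network. The usual argument from nonexpansiveness gives $Q\beta\gamma^2\sigma^2/B$ on the right of (5), however well the network performs. The bound (5) improves on this whenever the priors remove most of the minibatch noise.

## 5 Worst-Case Examples

### 5.1 An optimal network that erases a feature

Take $t=1$ and $d=\lfloor n/2\rfloor$. Split the image into two blocks of $d$ pixels, setting any remaining pixel to zero. Given $h,m>0$ and $L\ge0$, put

$$p=\frac1{1+e^L},\qquad\mu=\frac{\beta m}{20},\qquad J=\big\lfloor e^{h^2/2-\mu-L}\big\rfloor.$$

With probability $1-p$ the image is zero. Otherwise its first block is a uniformly chosen *feature* among $J$ vectors $c_1,\dots,c_J$ of norm $h$, and its second block is an independent *texture* with law $N(0,(m/d)\mathrm{Id})$.

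At size $B$, the true feature is identified with a log-odds margin of about $\mu$, and essentially only the texture is lost. At size $B'$, the second block has less energy than the network expects from noise alone. The network takes this as strong evidence that there is no texture, and therefore no feature.

**Lemma 1.** *Let $n$ be large, and suppose that*

$$\beta\ge n^{-1/3},\qquad m\le\beta d/2,\qquad\mu\ge10h\sqrt{\log n},\qquad h^2/2\ge\mu+L.$$

*Suppose also that either (i) $L=0$ and $h^4\le\mu d/4$, or (ii) $h^2/2=\mu+L$. Then the features can be chosen so that every optimal network has*

$$\mathcal R(B)\le2pm,\qquad\mathcal R(B')\ge ph^2/8.$$

The proof is in Appendix C. Case (i) gives Theorem 2(a), with the feature present in half of the images. Case (ii) has a single, very rare feature and gives Theorem 2(c).

### 5.2 Networks with a shared nonexpansive prior

**Theorem 4.** *Let $Q\ge2$, $\sigma>0$ and $I\ge QB'^2$. There are problems with $I$ views, sampled with replacement, and with component gradient variance at most $\sigma^2$, for which the following hold. Both networks start at the full backprojection.*

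*(a) For every $0<\varrho\le\beta\sigma/(4\sqrt B)$, some network satisfying Assumption 3, with $\gamma=1$ and one shared proximal map, has $\|x_B^q-x\|=\varrho$ for all $q\ge1$ and*

$$\mathcal R(B')\ge\frac{\beta\sigma}{32\sqrt B}\,Q\varrho.$$

*(b) There is a one-parameter family of nonexpansive priors $R_\theta$ in (1) whose unique minimizer of $\mathcal R(B)$ satisfies $\mathcal R(B')\ge\beta^2Q\,\mathcal R(B)/1024$.*

The proof is in Appendix E. Taking $\varrho$ small in (a) shows that (5) is sharp up to a constant in $Q$, $\beta$, $B$ and the training error.

## 6 Conclusion

The tolerance to larger minibatches observed in [1] has a theoretical basis, but in the worst case it follows a square-root law. We proved this law and its sharpness for optimal networks with fresh orthonormal views and Gaussian noise, and for proximal networks with firmly nonexpansive priors. In our examples the network depends on the amount of noise it receives. A network that is told the test size can avoid the loss by discarding views. The results are worst-case statements and do not predict how often the loss occurs on natural images.

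## Appendix A. Proof of Theorem 1

Let $\mathrm{Ent}(p)$ denote the binary entropy in nats.

**Lemma 2.** *Suppose that the law of $\xi\in\mathbb R^n$ has relative entropy at most $\kappa$ with respect to $N(0,\mathrm{Id})$. If $\mathcal B$ is an event of probability $p$ and $K\ge\kappa+\mathrm{Ent}(p)$, then*

$$\big|\mathbb E[(\|\xi\|^2-n)1_{\mathcal B}]\big|\le2K+2\sqrt{npK}.$$

*Proof.* Assume $p>0$. Conditioning on $1_{\mathcal B}$ raises the average relative entropy by the mutual information between $\xi$ and $1_{\mathcal B}$, which is at most $\mathrm{Ent}(p)$. So the law of $\xi$ given $\mathcal B$ has relative entropy at most $K/p$.

For standard Gaussian $Z$ and $0<\lambda<1/2$, we have $\log\mathbb Ee^{\pm\lambda(\|Z\|^2-n)}\le n\lambda^2/(1-2\lambda)$. The Gibbs variational inequality therefore bounds the quantity in the lemma by $K/\lambda+np\lambda/(1-2\lambda)$. Minimize over $\lambda$. ∎

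We first treat denoising. Let $x\sim\pi$ and standard Gaussian vectors $Z,W$ be independent. Define $\rho_y(du)\propto e^{-\|y-u\|^2/2}\pi(du)$ and

$$\varphi_x(z)=\log\int e^{\langle z,u-x\rangle-\|u-x\|^2/2}\,\pi(du).$$

This function is smooth and convex. Its gradient is the mean of $\rho_{x+z}$ minus $x$, and its Hessian is the covariance of $\rho_{x+z}$.

We have $\varphi_x(z)\le\|z\|^2/2$, and Jensen's inequality gives a quadratic lower bound in $(x,z)$. Also $\int\|u-y\|^2d\rho_y\le\int\|u-y\|^2d\pi$, because the weight decreases with $\|u-y\|$. These bounds justify the expectations and integration by parts below. Put

$$G(r)=\mathbb E\varphi_x(rZ),\qquad\kappa=G(1)-G(a),\qquad D=\mathbb E\|\nabla\varphi_x(aZ)\|^2.$$

**Lemma 3.** *Let $Y=x+aZ+\sqrt\beta W$. Given $(x,Z,W)$, draw $x'$ from $\rho_{x+aZ}$. Then the law of $Y-x'$ has relative entropy at most $\kappa$ with respect to $N(0,\mathrm{Id})$, and*

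$$D\le2\kappa/\beta+2\sqrt{n\kappa}.$$

*Proof.* We have

$$\log\frac{d\rho_{x+aZ}}{d\rho_Y}(u)=-\sqrt\beta\langle W,u-x\rangle+\varphi_x(aZ+\sqrt\beta W)-\varphi_x(aZ).$$

Since $W$ is independent of $(x,x')$, it follows that $\mathbb E\,\mathrm{KL}(\rho_{x+aZ}\|\rho_Y)=\kappa$. Given $Y$, the law of $x$ is $\rho_Y$ and the law of $x'$ is an average of the measures $\rho_{x+aZ}$. By convexity, the law of $(Y,x')$ has relative entropy at most $\kappa$ with respect to that of $(Y,x)$. The first claim follows by data processing, because $Y-x$ is standard Gaussian.

Let $V=\mathbb E\operatorname{tr}\nabla^2\varphi_x(aZ)$. Gaussian integration by parts and convexity of $G$ give

$$aV=\mathbb E\langle Z,\nabla\varphi_x(aZ)\rangle=G'(a)\le\frac\kappa{1-a}.$$

Since $\mathbb E\|x'-x\|^2=D+V$, we get $\mathbb E\|Y-x'\|^2=n+D+(1-2a^2)V$. Lemma 2 with $p=1$ yields

$$D\le\Big(\frac{(2a^2-1)_+}{a(1-a)}+2\Big)\kappa+2\sqrt{n\kappa}.$$

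The coefficient in parentheses is at most $2/(1-a^2)$. When $2a^2>1$, this inequality reduces to $(2a+1)(a-1)\le0$. ∎

We now prove the second statement of Theorem 1, which contains the first. We use the following published fact [12]: the mutual information $\mathcal I(P)$ between $x$ and $P^{1/2}x+Z$ is a concave function of the positive semidefinite matrix $P$.

Let $N=QB$ and $N'=QB'$, and use the first $N$ test views as the training views. Define

$$\ell_i(u)=\frac{\|y_i-A_iu\|^2-\|y_i-A_ix\|^2}{2s^2}.$$

At test time, (3) is proportional to $\exp(-a^2\sum_{i\le N'}\ell_i)\,\pi$. Moreover,

$$a^2\sum_{i\le N'}\ell_i(u)=\frac{(u-x)^{\mathsf T}\widehat H(u-x)}{2t}-\langle\zeta,u-x\rangle,$$

where, given the matrices, $\zeta\sim N(0,a^2\widehat H/t)$ is independent of $x$. Conditionally on the matrices, this is the setting of Lemma 3 for the image $(\widehat H/t)^{1/2}x$. Hence $\mathcal R(B')=t\,\mathbb ED$ and $G(1)=-\mathcal I(\widehat H/t)$.

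Let $\rho_B$ be the posterior given the training views. The matrix $\widehat H$ is the average of the corresponding matrices over all subsets of $N$ test views. Concavity and exchangeability give

$$\mathbb EG(1)\le-\mathbb E\,\mathcal I\Big(s^{-2}\sum_{i\le N}A_i^{\mathsf T}A_i\Big)=-\mathbb E\,\mathrm{KL}(\rho_B\|\pi).$$

The Gibbs variational inequality with trial measure $\rho_B$ gives

$$-\mathbb EG(a)\le\mathbb E\,\mathrm{KL}(\rho_B\|\pi)+a^2\sum_{i\le N'}\mathbb E\int\ell_i\,d\rho_B.$$

Given the training views, $x$ and a draw $u$ from $\rho_B$ are independent and identically distributed. So the terms with $i\le N$ vanish. Each remaining term equals $\mathbb E[(u-x)^{\mathsf T}H(u-x)]/(2s^2)=\mathcal R(B)/s^2$. Adding the two inequalities cancels the relative entropies and leaves

$$\mathbb E\kappa\le a^2(N'-N)\mathcal R(B)/s^2=\beta\,\mathcal R(B)/t.\tag{6}$$

Lemma 3 and Jensen's inequality now give (4). ∎

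## Appendix B. Upper Bounds in Theorem 2

Part (a) follows from Theorem 1. The other parts need a second consequence of convexity.

**Lemma 4.** *For a smooth convex function $f$ on $\mathbb R^n$ with gradient of at most linear growth, put*

$$h_f=\|\nabla f(0)\|,\qquad m_f=\mathbb E\|\nabla f(W)\|^2,\qquad k_f=\mathbb Ef(W)-f(0).$$

*Then $0\le k_f\le\sqrt{nm_f}$. If $\Lambda$ exceeds an absolute constant and $h_f^2>\Lambda m_f$, then $h_f^2\le4k_f^2/\log\Lambda$.*

*Proof.* The first claim follows from Jensen's inequality and $f(W)-f(0)\le\langle W,\nabla f(W)\rangle$.

For the second, rotate so that $\nabla f(0)$ points along the first axis, and set $F(z)=\mathbb Ef(z,W_2,\dots,W_n)-f(0)$. Then $F$ is convex, $F(z)\ge h_fz$, $F(0)\le k_f$, and $\mathbb EF'(W_1)^2\le m_f$.

Let $T=\sqrt{\log\Lambda}$ and suppose that $k_f<h_fT/2$. For $z\ge T$ we have $F'(z)\ge(F(T)-F(0))/T\ge h_f/2$. Therefore $m_f\ge h_f^2\,\mathbb P(W_1\ge T)/4\ge h_f^2/\Lambda$ for large $\Lambda$, a contradiction. ∎

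Scale so that $t=1$, and suppose that $\mathcal R(B)\le M$. In the notation of Lemma 3, $\mathcal R(B')=D$ and $\mathcal R(B)=\mathbb E\|\nabla\varphi_x(Z)\|^2$. By (6), $\kappa\le\beta M$. For each $(x,Z)$, apply Lemma 4 to

$$f(w)=\beta^{-1/2}\varphi_x(aZ+\sqrt\beta w).$$

Then $\mathbb Eh_f^2=D$, $\mathbb Em_f\le M$ and $\mathbb Ek_f=\kappa/\sqrt\beta\le M$.

**Part (c).** Take $\Lambda=n/\log n$. Either $h_f^2\le\Lambda m_f$ or $h_f^2\le4nm_f/\log\Lambda$. Taking expectations gives $D\lesssim Mn/\log n$.

**Part (b).** Take $\Lambda=(n/\log n)^{1/3}$, so that $\Lambda\log\Lambda\asymp M_*$ and $\sqrt{n/M_*}=\Lambda$. Define

$$\mathcal B=\{h_f^2>\Lambda(m_f+k_f)\},\qquad p=\mathbb P(\mathcal B).$$

The complement of $\mathcal B$ contributes at most $2\Lambda M$ to $D$. On $\mathcal B$, Lemma 4 gives $\Lambda k_f<4k_f^2/\log\Lambda$, so $k_f>\Lambda\log\Lambda/4$. By Markov's inequality, $p\lesssim M/M_*$. Consequently,

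$$\mathrm{Ent}(p)\le p\log(e/p)\le pM_*+e^{-M_*}\lesssim M.$$

Set $K=M+\mathrm{Ent}(p)$ and $\Theta=2K+2\sqrt{npK}$. Then $\Theta\lesssim\Lambda M$.

Convexity gives $\langle Z,\nabla\varphi_x(aZ)\rangle\le\langle Z,\nabla\varphi_x(Z)\rangle$. With $Y$ and $x'$ as in Lemma 3, it follows that

$$\mathbb E\big[\|Y-x'\|^2-\|Y-x\|^2\,\big|\,x,Z\big]\ge h_f^2-2\|Z\|\,\|\nabla\varphi_x(Z)\|.$$

Multiply by $1_{\mathcal B}$ and take expectations. Lemma 2 applies to each of $Y-x'$, $Y-x$ and $Z$. Together with the Cauchy–Schwarz inequality, it gives

$$\mathbb E[h_f^21_{\mathcal B}]\le2\Theta+2\sqrt{M(np+\Theta)}\le5\Theta.$$

Hence $D\lesssim\Lambda M$. ∎

## Appendix C. Lower Bounds in Theorem 2

### Proof of Lemma 1

The hypotheses imply $h\ge20\sqrt{\log n}$, $\mu\ge200\log n$ and $h\le\mu\le d$. Draw the features independently and uniformly from the sphere of radius $h$. Comparing even moments with those of a Gaussian gives

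$$\mathbb Ee^{\langle v,c_j\rangle}\le e^{h^2\|v\|^2/(2d)}\qquad(v\in\mathbb R^d).\tag{7}$$

Write $(Y_1,Y_2)$ for the two blocks of the averaged observation. It equals $x+Z$ in training and $x+aZ$ in testing.

**Training error.** It suffices to bound the error of one estimator. Say that $j$ *passes* if $\langle Y_1,c_j\rangle>h^2-\mu/2$. Output $(c_j,0)$ if exactly one $j$ passes, and output zero otherwise. The second block contributes $pm$ to the error. The first block contributes at most $4h^2$ times the probability of a wrong decision, which can occur in three ways.

1. *The image is zero and some feature passes.* This has probability at most $(1-p)Je^{-(h^2-\mu)/2}\le pe^{-\mu/2}$.

2. *The true feature does not pass.* This has probability at most $pe^{-\mu^2/(8h^2)}\le pn^{-12}$.

3. *A feature is present and a different one passes.* This can occur only in case (i), where $h^2\le d$. Put $\epsilon=h^2/d+9\sqrt{(\log n)/d}$. A Gaussian tail bound and the inequality $\mathbb P(\chi_d^2>d+2\sqrt{dz}+2z)\le e^{-z}$ from [16] show that $\|Y_1\|^2\le d(1+\epsilon)$, except with conditional probability $2n^{-3}$. The other features are independent of $Y_1$. For such $Y_1$, (7) bounds the probability that one of them passes by
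$$J\exp\Big(-\frac{h^2-\mu}{2(1+\epsilon)}\Big)\le e^{-\mu/2+\epsilon h^2/2}\le e^{-\mu/6}.$$
Here we used $\epsilon h^2/2\le\mu/8+\frac94\sqrt{\mu\log n}\le\mu/3$.

Averaged over the features, a wrong decision has probability at most $3pn^{-3}$. For at least three quarters of the choices of features, this probability is at most $12pn^{-3}$. For those choices, $\mathcal R(B)\le pm+48p/n\le2pm$.

**Test error.** Condition on the presence of a feature, which by symmetry we call $c_1$. Put $u=m/d\le\beta/2$. The odds that (3) assigns to a nonzero image are $e^T\Sigma$, where

$$T=\frac{u\|Y_2\|^2}{2(1+u)}-\frac d2\log(1+u),\qquad\Sigma=\frac{e^{-L}}J\sum_{j=1}^Je^{\langle Y_1,c_j\rangle-h^2/2}.$$

Let $Z_1$ be the first block of $Z$. The term $j=1$ of $\Sigma$ is at most $2e^{\mu+a\langle Z_1,c_1\rangle}$. The other terms are absent in case (ii). In case (i), by (7), their sum has expectation at most $e^{h^4/(2d)-\beta h^2/2}\le e^\mu$. Since $h=o(\mu)$ and $\mu\to\infty$, we have $\Sigma\le e^{2\mu}$ with probability $1-o(1)$.

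Next, $\|Y_2\|^2$ is distributed as $(1+u-\beta)\chi_d^2$. Therefore

$$\mathbb ET=\frac d2\Big(u-\log(1+u)-\frac{\beta u}{1+u}\Big)\le\frac{\beta m}2\Big(\frac14-\frac23\Big)\le-4\mu.$$

The standard deviation of $T$ is at most $m/\sqrt{2d}$, which is $o(\mu)$ because $\beta\ge n^{-1/3}$. So $T\le-3\mu$ with probability $1-o(1)$. These estimates are uniform over the allowed parameters.

Thus, for at least three quarters of the choices of features, the odds are at most one with probability at least $1/2$ given that a feature is present. On that event the first block of the reconstruction has norm at most $h/2$, and the squared error is at least $h^2/4$. This gives $\mathcal R(B')\ge ph^2/8$. Some choice of features satisfies both bounds. ∎

### Choice of parameters

**Part (a).** The prior $N(0,u\,\mathrm{Id})$ with $u=M/n$ has $\mathcal R(B)\le M$ and $\mathcal R(B')\ge nu/(1+u)^2\ge M/4$. So $\Gamma(M)\ge1/4$. With $c=1/40000$, this proves the claim when $M>100c^2\beta n$.

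Otherwise take $L=0$, $m=M$ and $h^2=c\sqrt{\beta Mn}$. The hypotheses of Lemma 1(i) hold for the following reasons.

* The inequalities $M_*/\beta\le M\le\beta n$ give $\beta\ge n^{-1/3}$.
* The bound $M\le100c^2\beta n$ gives $m\le\beta d/2$ and $h^2/2\ge\mu$.
* The bound $(\beta M)^{3/2}\ge\sqrt n\log n$ gives $\mu\ge10h\sqrt{\log n}$.
* The value of $c$ gives $h^4\le\mu d/4$.

Hence $\mathcal R(B)\le M$ and $\mathcal R(B')\ge c\sqrt{\beta Mn}/16$.

**Part (b).** Let $\pi$ be the example just constructed for the value $2M_*$. Its test error is at least of order $M_*(n/\log n)^{1/3}$. Put $\omega=M/(4M_*)$, and consider $\omega\pi+(1-\omega)\delta_z$ as $\|z\|\to\infty$.

Use the estimator that returns $z$ when the observation is closer to $z$ than to zero, and returns the posterior mean for $\pi$ otherwise. Since $\pi$ has Gaussian tails, the training error of this estimator tends to $\omega$ times the training error for $\pi$. That limit is at most $M/2$.

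At each fixed input, the posterior mean for the mixture converges to that for $\pi$. By Fatou's lemma, the lower limit of the test error is at least $\omega$ times the test error for $\pi$. Hence $\Gamma(M)\gtrsim(n/\log n)^{1/3}$.

**Part (c).** Take $m=\beta d/2$, so that $\mu\asymp n$. Set $h=\mu/(10\sqrt{\log n})$ and $L=h^2/2-\mu$, which is positive for large $n$. Lemma 1(ii) gives $\Gamma(2pm)\ge h^2/(16m)\gtrsim n/\log n$. ∎

## Appendix D. Proof of Theorem 3

Couple the runs by taking each training minibatch to be the first $B$ indices of the test minibatch. Let $d^q=x_B^q-x_{B'}^q$. At step $q$, let $\xi_B$ and $\xi_{B'}$ be the errors of the two minibatch gradients, both evaluated at $x_B^q$. Let $H'$ be the average of $A_i^{\mathsf T}A_i$ over the test minibatch.

The inputs to $S_q$ differ by $(\mathrm{Id}-\gamma H')d^q-\gamma(\xi_B-\xi_{B'})$, and $\|\mathrm{Id}-\gamma H'\|\le1$. Firm nonexpansiveness and the inequality $2\|d^{q+1}\|\|d^q\|\le\|d^{q+1}\|^2+\|d^q\|^2$ give

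$$\|d^{q+1}\|^2\le\|d^q\|^2-2\gamma\langle x_B^{q+1}-x_{B'}^{q+1},\,\xi_B-\xi_{B'}\rangle.$$

Condition on $y$ and the earlier steps. The iterate $x_{B'}^{q+1}$ is a symmetric function of the $B'$ current indices, so its inner product with $\xi_B-\xi_{B'}$ has mean zero. The iterate $x_B^{q+1}$ depends only on the first $B$ indices. Given those indices, $\xi_B-\xi_{B'}$ has mean $\beta\xi_B$. Since $\xi_B$ is centered given $y$,

$$\begin{aligned}\mathbb E\|d^{q+1}\|^2-\mathbb E\|d^q\|^2&\le-2\gamma\beta\,\mathbb E\big\langle x_B^{q+1}-\mathbb E[x_B^{q+1}\mid y],\,\xi_B\big\rangle\\&\le2\gamma\beta\sqrt{v_{q+1}}\,\sigma/\sqrt B.\end{aligned}$$

Sum over $q$, use $d^0=0$, and apply the triangle inequality in $L^2$. ∎

## Appendix E. Proof of Theorem 4

Write images as $(z,w)\in\mathbb R^I\times\mathbb R$. Let $A_i(z,w)=z$, and let $y_i$ be $\sigma$ times the $i$th basis vector. The true image has $z=0$, so the $y_i$ consist of noise. The component gradient variance is $\sigma^2(1-1/I)$.

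Put $r=\sigma/\sqrt B$, and let $\bar y$ denote a minibatch average of the $y_i$. At size $B$ we always have $\|\bar y\|\ge r$, and $\mathbb E\|\bar y\|^2\le2r^2$. At size $B'$, let $\mathcal E$ be the event that no minibatch contains a repeated index. Then $\mathbb P(\mathcal E)\ge1/2$, and on $\mathcal E$ every step has $\|\bar y\|=ar$.

**Part (a).** Let the true image be zero. Put $\delta=(1-a)r\ge\beta r/2$, so that $\varrho\le\delta/2$. Set $\epsilon=\sqrt{2\varrho/(Q\delta)}\le1$ and $F=\epsilon(r-\varrho)$. Let $S(z,w)$ be the projection of $(z,w+F)$ onto

$$\mathcal K=\{(z,w):w\ge0,\ \|z\|+\epsilon w\le\varrho\}.$$

This is the proximal map of the convex function equal to $-Fw$ on $\mathcal K$ and to $+\infty$ elsewhere. One step sends $(z,w)$ to $S(\bar y,w)$. By rotational symmetry, the projection can be computed in the coordinates $(\|z\|,w)$.

At size $B$ with $w=0$, the vector $(\|\bar y\|-\varrho,F)$ lies in the cone generated by $(1,\epsilon)$ and $(0,-1)$. This is the normal cone at the corner $(\varrho,0)$. So every iterate after the initial point has $\|z\|=\varrho$ and $w=0$.

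At size $B'$ on $\mathcal E$, projecting onto the slanted half-plane increases $w$ by

$$\min\Big\{F,\ \frac{\epsilon(\delta-\epsilon w)}{1+\epsilon^2}\Big\}\ge\frac{\epsilon\delta}4,$$

where we used $\epsilon w\le\varrho\le\delta/2$. The projection onto $\mathcal K$ is either this point or the apex, where $w=\varrho/\epsilon$. Hence

$$(w^Q)^2\ge\min\{\varrho/\epsilon,\ Q\epsilon\delta/4\}^2=Q\varrho\delta/8.$$

It follows that $\mathcal R(B')\ge Q\varrho\beta r/32$.

**Part (b).** Take $\gamma=1/2$, $\tau=1$ and $c=1-1/Q$. For $\theta\in[0,1]$, define

$$R_\theta(z,w)=\Big(0,\ cw+\theta\sqrt{1-c^2}\,\min\{\|z\|,r/2\}\Big).$$

This map is nonexpansive by the Cauchy–Schwarz inequality. The update (1) becomes

$$z^{q+1}=\frac{\bar y}2,\qquad w^{q+1}=\Big(1-\frac1{2Q}\Big)w^q+\frac\theta2\sqrt{1-c^2}\,\min\{\|z^q\|,r/2\}.$$

The initial point has $w^0=0$ and $\|z^0\|=\sigma\sqrt I$. At size $B$, every minimum equals $r/2$. So $w^Q=\theta w_*$, where

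$$w_*=\frac r4\sqrt{1-c^2}\sum_{q=0}^{Q-1}\Big(1-\frac1{2Q}\Big)^q\ge\frac{r\sqrt Q}8.$$

Let the true image be $(0,w_*)$. The training error is $\frac14\mathbb E\|\bar y\|^2+(1-\theta)^2w_*^2$. Its unique minimizer is $\theta=1$, where $\mathcal R(B)\le r^2/2$.

At size $B'$ on $\mathcal E$, every contribution to $w^Q$ except that of $z^0$ is multiplied by $a$. The contribution of $z^0$ has the smallest of the $Q$ weights. Therefore

$$w_*-w^Q\ge(1-a)(1-1/Q)\,w_*\ge\beta w_*/4,$$

and $\mathcal R(B')\ge\beta^2Qr^2/2048\ge\beta^2Q\,\mathcal R(B)/1024$. ∎
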